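\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\eps{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\title[Lipschitz right inverses at infinity]{Lipschitz right inverses at infinity\\ of semi-algebraic mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an inverse mapping theorem at infinity for systems $y\in f(x)+K$, $x\in X$, where $f$ is of class $C^1$, the sets $X$ and $K$ are closed and convex, and all data are semi-algebraic. The coderivative at infinity is nonsingular if and only if every remote solution lies on a Lipschitz branch of solutions whose domain and Lipschitz constant do not depend on that solution. No bound on second derivatives is assumed, and the statement fails for real analytic mappings. It follows from a selection theorem for set-valued mappings with closed semi-algebraic graph: if the nearby solutions provided by metric regularity can be chosen continuously, then the inverse has uniformly Lipschitz local selections. We also obtain Lipschitz right inverses of locally Lipschitz semi-algebraic mappings with surjective Clarke Jacobians, and bounds depending only on degree and dimensions for polynomial mappings with a given rate of surjectivity.
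\end{abstract}

\maketitle

\section{Introduction}

The inverse mapping theorem draws two conclusions from the surjectivity of the derivative of a $C^1$ mapping $f\colon\R^n\to\R^m$ at a point. The first is metric regularity: after a small change of $y$, a solution of $f(x)=y$ can be repaired by a proportional change of $x$. The second is stronger: the repaired solutions can be organized into a Lipschitz function of $y$, that is, a Lipschitz right inverse of $f$. Coderivatives extend the first conclusion to all set-valued mappings with closed graph; see \cite{DR,RW}.

Kim, Ph\d{a}m, Tung and Tuyen \cite{KPTT} defined the coderivative $D^*F(\infty,\overline y)$ of a set-valued mapping $F$ at infinity. They proved that its kernel is trivial exactly when $F$ is metrically regular at infinity, which is the first conclusion in that setting.

Our goal is the second conclusion. The difficulty is already present for polynomials. The classical proof restricts $f$ to an affine subspace of dimension $m$, so it only works on a ball where $\nabla f$ is nearly constant. The coderivative at infinity carries no information on the variation of $\nabla f$, and these balls may shrink to points as $x\to\infty$. When $1<m<n$ there is also a genuine obstruction: the most economical way of repairing solutions is a connection, which may have large curvature. For analytic mappings this curvature can destroy all uniform Lipschitz bounds (Example~\ref{ExAnalytic}). We show that for semi-algebraic mappings it cannot.

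The closest earlier results are of Bartle--Graves type \cite{BG,Dontchev}. Arutyunov and Zhukovskiy \cite{AZ} constructed semilocal and global right inverses of smooth mappings with uniformly surjective derivative; see also Rabier's fibration theorem \cite{Rabier}. Arutyunov, Izmailov and Zhukovskiy \cite{AIZ} treated locally Lipschitz mappings with surjective Clarke Jacobians. These right inverses are continuous, with a linear estimate at the base point only. Lipschitz selections are known for convex-valued mappings \cite[Chapter~9]{AF}, with a definable version for affine values in \cite{PR}, and under Lipschitz bounds on the derivatives, as in \cite{Khachatryan}. One cannot hope to obtain them from a bi-Lipschitz trivialization: a polynomial mapping admits one over a value only if it is a linear projection followed by a mapping which is proper at that value \cite{CGM}.

\subsection*{Contributions.}
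Let $F\colon\R^n\rightrightarrows\R^m$ have closed semi-algebraic graph.

\begin{enumerate}[$\bullet$]
\item Suppose that the repaired solution in the definition of metric regularity can be chosen as a continuous function of the old solution and of the old and new right-hand sides. We call such an $F$ \emph{continuously regular}. Our main result, Theorem~\ref{Main}, says that $F^{-1}$ then has local Lipschitz selections, with one Lipschitz constant, through all points of the graph in the open semi-algebraic region where this holds. Neither convexity, smoothness nor boundedness is required.

\item Let $F(x)=f(x)+K$ for $x\in X$ and $F(x)=\emptyset$ otherwise, where $f$ is $C^1$, the sets $X,K$ are closed and convex, and all three are semi-algebraic. For $\overline y$ in the Jelonek set of $F$, the following are equivalent (Theorem~\ref{AtInfinity}):
\begin{enumerate}[\rm(i)]
\item $\ker D^*F(\infty,\overline y)=\{0\}$.
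\item There are a constant $L$ and a neighborhood $V$ of $\overline y$ such that every $(x_0,y_0)\in\gph F$ with $\|x_0\|$ large and $y_0\in V$ lies on an $L$-Lipschitz selection of $F^{-1}$ defined on all of $V$.
\end{enumerate}

\item A locally Lipschitz semi-algebraic mapping whose Clarke Jacobians at a point are all surjective has a Lipschitz right inverse near that point. If they are uniformly surjective on $\R^n$, it has a global one (Theorem~\ref{Clarke}). For such mappings this upgrades the right inverses of \cite{AIZ,AZ} from continuous to Lipschitz.

\item If the derivative of a polynomial mapping of degree at most $d$ is surjective with rate $1$ on a unit ball, then the mapping has an $L$-Lipschitz right inverse on a ball of radius $1/L$, where $L$ depends only on $n,m,d$ (Theorem~\ref{Degree}).
\end{enumerate}

For nonsmooth mappings, continuous regularity cannot be weakened to metric regularity (Example~\ref{ExWinding}). We do not claim that our selections are semi-algebraic, and we do not estimate the constants.

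Section~\ref{S2} collects the background. Section~\ref{S3} develops three semi-algebraic tools, which are combined in Section~\ref{S4} to prove the selection theorem. The inverse mapping theorems and the examples occupy Section~\ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
The Euclidean norm is $\|\cdot\|$, with closed balls $\B_r(x)$. The maximum norm is $|\cdot|$, with closed balls (cubes) $Q(x,r)$. In Section~\ref{S3} and in the proof of Theorem~\ref{Main}, distances and Lipschitz constants refer to the maximum norm. The empty tuple has norm $0$, and $\dist(x,\emptyset)=\infty$. We put $t_+:=\max\{t,0\}$. For a vector $w$ and $t\ge0$, the vector $[w]_t$ is obtained by truncating each coordinate of $w$ to $[-t,t]$. Thus
\[
|[w]_t|\le t,\qquad |w-[w]_t|=(|w|-t)_+ .
\]
A \emph{selection of $F^{-1}$ on $V$ through $(x_0,y_0)$} is a mapping $s\colon V\to\R^n$ such that $s(y_0)=x_0$ and $y\in F(s(y))$ for all $y\in V$. If $F$ is single-valued, $s$ is called a \emph{right inverse}.

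\subsection{Coderivatives at infinity}
Let $F\colon\R^n\rightrightarrows\R^m$ have closed graph. Its \emph{Jelonek set} $J(F)$ consists of the limits $\overline y$ of sequences $y_k\in F(x_k)$ with $\|x_k\|\to\infty$. Following \cite{KPTT}, we write $u\in D^*F(\infty,\overline y)(v)$ if $(u,-v)$ is a limit of regular normals to $\gph F$ along such a sequence $(x_k,y_k)$. The kernel of $D^*F(\infty,\overline y)$ is the set of $v$ with $0\in D^*F(\infty,\overline y)(v)$.

\begin{theorem}[{\cite[Theorem~4.1]{KPTT}}]\label{Criterion}
For $\overline y\in J(F)$, one has $\ker D^*F(\infty,\overline y)=\{0\}$ if and only if there are $R,L>0$ and a neighborhood $V$ of $\overline y$ such that $\dist(x,F^{-1}(z))\le L\|z-y\|$ whenever $y,z\in V$, $y\in F(x)$ and $\|x\|>R$.
\end{theorem}

For a locally Lipschitz mapping $f$, we denote by $\partial f(x)$ its Clarke generalized Jacobian \cite[Section~2.6]{ClarkeBook}. It is a compact convex set of matrices which depends upper semicontinuously on $x$. The normal cone to a convex set $X$ at $x$ is $N_X(x)$.

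\subsection{Semi-algebraic sets}
A subset of $\R^k$ has \emph{complexity at most $D$} if $k\le D$ and it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The coefficients are unrestricted. A set of finite complexity is \emph{semi-algebraic}. For mappings these terms refer to the graph.

We freely use quantifier elimination, $C^1$ cell decomposition, semi-algebraic choice, the monotonicity theorem and the semi-algebraic Tietze theorem \cite{BCR,vdD}. These results, and the triangulation in Lemma~\ref{Facts}(ii), hold over every real closed field. By the compactness theorem of logic, the complexity of their output is therefore bounded in terms of the complexity of their input. In particular, a fixed first-order formula applied to sets of bounded complexity and to arbitrary real constants defines a set of bounded complexity.

\subsubsection{Known facts}
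\begin{lemma}\label{Facts}
In the following statements all sets and mappings are semi-algebraic.
\begin{enumerate}[\rm(i)]
\item {\rm(Hardt; \cite[Theorem~9.3.2]{BCR})} If $f\colon A\to B$ is continuous, then $B$ has a finite partition over each piece of which $f$ is homeomorphic to the projection of a product, compatibly with finitely many given subsets of $A$.
\item {\rm(\cite[Section~9.2]{BCR}, \cite{Coste})} If $A$ is compact and $f\colon A\to\R$ is continuous, there are a finite simplicial complex $\mathcal K$ and a homeomorphism $\Phi\colon\mathcal K\to A$ such that $f\circ\Phi$ is affine on each simplex. Finitely many given subsets of $A$ can be made unions of images of open simplices.
\item {\rm(\cite[Chapter~8]{vdD})} A closed subset of $\R^N$ is a retract of an open neighborhood.
\item {\rm(\cite[Chapter~6]{vdD})} A family of continuous mappings is jointly continuous over each piece of some finite partition of the parameter set.
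\item {\rm(\cite{KP})} Each subset of $\R^k$ is a finite union of sets in which any two points $a,b$ are joined by a path of length at most $M_k|a-b|$, where $M_k$ depends only on $k$.
\item {\rm(Preparation theorem; \cite{vdDS}, see also \cite{Parusinski})} Given $\xi\colon\R^{k-1}\times\R\to\R$ and $\eps>0$, the space $\R^k$ is covered by finitely many sets on each of which
$\xi(a,t)=|t-\theta(a)|^{q}\,b(a)\,e(a,t)$, where $q\in\mathbb Q$, $t\ne\theta(a)$ and $|e-1|<\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lasry--Lions \cite{LL}]\label{LasryLions}
Let $g\colon\R^m\to\R$ be bounded and uniformly continuous. The functions
\[
g_\eps(z):=\sup_{z'}\inf_{z''}\Big(g(z'')+\frac{\|z'-z''\|^2}{2\eps}-\frac{\|z-z'\|^2}{\eps}\Big)
\]
are of class $C^1$ and converge uniformly to $g$ as $\eps\searrow0$.
\end{lemma}

The operation $g\mapsto g_\eps$ is monotone, fixes constants, and commutes with translations and with adding constants. Hence it preserves bounds on $g$, as well as Lipschitz bounds in any single variable.

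\section{Selections, reparametrizations and sheets}\label{S3}

\subsection{Semi-algebraic selections}
The continuous mappings available to us will come from differential equations and infinite iterations. The next lemma replaces them by semi-algebraic ones. It is essential that $A$ need not be compact, because its coordinates will include a tolerance $\eps>0$.

\begin{lemma}\label{Selection}
Let $A$ be a locally closed semi-algebraic set, $G\subset\R^N$ a closed semi-algebraic set, and $O$ a relatively open semi-algebraic subset of $A\times G$. If $O$ contains the graph of a continuous mapping $A\to G$, then it contains the graph of a continuous semi-algebraic one.
\end{lemma}

\begin{proof}
Pulling $O$ back by the retraction in Lemma~\ref{Facts}(iii), we may assume that $G=\R^N$. After a semi-algebraic homeomorphism, we may also assume that $A$ is closed. By a section we mean a continuous mapping whose graph lies in $O$.

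Partition $A$ into finitely many semi-algebraic sets $A_i$ over which $O\to A$ is trivial. Apply Hardt's theorem again to the norm on $A$, compatibly with the $A_i$, and triangulate a fiber. For large $r$, this identifies $A\cap\{|z|\ge r\}$ with $\mathcal K\times[0,\infty)$, where $\mathcal K$ is a finite complex, so that $\mathring\Delta\times[0,\infty)$ lies in a single $A_i$ for every open simplex $\mathring\Delta$. On the compact set $A\cap\{|z|\le r\}$, a sufficiently good polynomial approximation of the given section is a section. We extend it over the sets $\Delta\times[0,\infty)$ by induction on $\dim\Delta$. For vertices, triviality gives the extension at once.

For the inductive step, identify $\Delta$ with $Q(0,1)$. A semi-algebraic section is given on
\[
B:=(\Delta\times\{0\})\cup(\partial\Delta\times[0,\infty)).
\]
Extend it by Tietze's theorem to a continuous semi-algebraic mapping $\psi\colon\Delta\times[0,\infty)\to\R^N$. The set where the graph of $\psi$ leaves $O$ is closed, semi-algebraic and disjoint from $B$. Using its distance to $\partial\Delta\times\{t\}$, we find a continuous semi-algebraic function $\alpha\colon[0,\infty)\to(0,1)$ such that this set lies in $\{|z|<\alpha(t),\ t>0\}$.

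Put $Z:=\{(z,t)\mid |z|\le\alpha(t),\ t\ge0\}$. The pair $(Z,\partial Z)$ is semi-algebraically homeomorphic to $(\Delta\times[0,\infty),B)$, and $\Delta\times[0,\infty)$ retracts onto $B$ by
\[
(z,t)\mapsto
\begin{cases}
((1+t)z,\,0)&\text{if }(1+t)|z|\le1,\\
(z/|z|,\,(1+t)|z|-1)&\text{otherwise.}
\end{cases}
\]
Since $Z$ lies in one $A_i$, the part of $O$ over $Z$ is a product $Z\times Y$. The section $\psi|_{\partial Z}$ corresponds to a mapping $\partial Z\to Y$. Composing it with the retraction $Z\to\partial Z$ gives a semi-algebraic section over $Z$. Outside $Z$ we keep $\psi$.
\end{proof}

\subsection{Lipschitz reparametrizations}
The following lemma is a variant of the Yomdin--Gromov parametrization \cite{Gromov,Yomdin}. We borrow from its proof the idea of testing derivatives at extremal values of the last variable. Here, however, we need a single chart close to the identity. Related global parametrizations appear in \cite{OS,Pawlucki}. Put $I:=[0,1]$.

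\begin{lemma}\label{Reparam}
For all $D$ and $\theta\in(0,1)$ there is $C$ with the following property. If $f\colon I^m\to[-1,1]^N$ is continuous and of complexity at most $D$, then there is $h\colon I^m\to I^m$ of complexity at most $C$ such that $|h-\id|\le\theta$ and both $h$ and $f\circ h$ are $C$-Lipschitz.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. All bounds below depend only on $D$ and $\theta$. Write points as $(z,t)\in I^{m-1}\times I$.

\subsubsection*{Step 1: the last variable}
Let $v(z,t)$ be the sum of the total variations on $[0,t]$ of the components of $f(z,\cdot)$. Each component has a bounded number of intervals of monotonicity. Its variation is therefore a maximum over subdivisions of $[0,t]$ with a fixed number of points. Hence $v$ is continuous, has bounded complexity, and satisfies $v\le C_0$. With $c:=\theta/C_0$, put
\[
\omega(z,t):=\frac{t+c\,v(z,t)}{1+c\,v(z,1)} .
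\]
Then $|\omega(z,t)-t|\le\theta$ and
\[
|t-t'|+c\,|f(z,t)-f(z,t')|\le2\,|\omega(z,t)-\omega(z,t')| .
\]
The homeomorphism $(z,t)\mapsto(z,\omega(z,t))$ of $I^m$ has an inverse $(z,t)\mapsto(z,\psi(z,t))$. The continuous mapping
\[
g(z,t):=\big(\psi(z,t),f(z,\psi(z,t))\big)
\]
is $C$-Lipschitz in $t$. It now suffices to find $h'\colon I^{m-1}\to I^{m-1}$ of bounded complexity such that
\begin{equation}\label{Goal}
|h'-\id|\le\theta,\quad\text{and}\quad h'\text{ and }g(h'(\cdot),t)\text{ are $C$-Lipschitz for all }t\in I.
\end{equation}
Indeed, we can then take $h(z,t):=(h'(z),\psi(h'(z),t))$. We may assume $m\ge2$.

\subsubsection*{Step 2: proof of \eqref{Goal} when $g$ is $C^1$}
Here we only use that $g$ has bounded complexity, satisfies $|g|\le1$, and is $C$-Lipschitz in $t$. Call $\xi\in I^{m-1}$ \emph{good at $z$} if
\[
|\nabla_zg(z,t)w|<m\max\big\{|w|,\ \max_i|\nabla_zg(z,\xi_i)w|\big\}\quad\text{for all }t\in I,\ w\ne0 .
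\]
By compactness this condition is open in $(z,\xi)$. A good $\xi$ exists at every $z$. To see this, consider the compact set formed by the coordinate covectors and the rows of all matrices $\nabla_zg(z,t)$, $t\in I$. Choose $m-1$ of its elements whose determinant has the largest absolute value. By Cramer's rule, every element is a combination of these with coefficients in $[-1,1]$.

Choose a good $\xi$ semi-algebraically in $z$, and split $I^{m-1}$ into cells on which this choice is continuous. Each cell is closed in a relatively open semi-algebraic subset of $I^{m-1}$. By Tietze's theorem and openness, the choice on the $j$th cell extends to a continuous good choice on an open neighborhood $O_j$. The closed sets on which $\dist(z,I^{m-1}\setminus O_j)$ is maximal among all $j$ cover $I^{m-1}$, and the $j$th one lies in $O_j$. Extend once more from these closed sets. We obtain boundedly many continuous mappings $\xi^j\colon I^{m-1}\to I^{m-1}$ of bounded complexity such that, for every $z$, some $\xi^j(z)$ is good at $z$.

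Apply the induction hypothesis to
\[
\phi(z):=\big(\xi^j_i(z),\,g(z,\xi^j_i(z))\big)_{i,j},
\]
and let $h'$ be the resulting mapping. At almost every $z$, both $h'$ and $\phi\circ h'$ are differentiable, with bounded derivatives. Since $|\partial_tg|\le C$, the chain rule bounds
\[
\nabla_zg(h'(z),t)\,\nabla h'(z)
\]
for $t=\xi^j_i(h'(z))$ and all $i,j$. Goodness then bounds it for every $t\in I$. The Lipschitz mapping $g(h'(\cdot),t)$ thus has uniformly bounded derivative almost everywhere, which proves \eqref{Goal}.

\subsubsection*{Step 3: the general case}
Extend $g$ to $\R^m$ by composing with the coordinatewise projection onto $I^m$, and apply Lemma~\ref{LasryLions} to each component. The mappings $g_\eps$ satisfy the assumptions of Step~2 with bounds independent of $\eps$. Choose the corresponding $h'_\eps$ semi-algebraically in $\eps$ and in the coefficients describing $f$. By the monotonicity theorem, $h':=\lim_{\eps\searrow0}h'_\eps$ exists pointwise. It has bounded complexity, and \eqref{Goal} passes to the limit.
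\end{proof}

We need the same statement at a scale which varies from point to point.

\begin{lemma}\label{Variable}
For every $D$ there is $C$ with the following property. Let $\lambda\colon\R^m\to(0,\infty)$ be $\frac12$-Lipschitz. Let $f\colon\R^m\to\R^N$ be continuous, with complexity at most $D$ and oscillation at most $D\lambda(z)$ on every cube $Q(z,\lambda(z))$. Then there is $H\colon\R^m\to\R^m$ such that $|H-\id|\le\lambda$, both $H$ and $f\circ H$ are $C$-Lipschitz, and $H$ has complexity at most $C$ on each of these cubes.
\end{lemma}

\begin{proof}
Put $r:=\lambda/10$. Choose a maximal family of points $z_i$ for which the cubes $Q(z_i,r_i/3)$ are disjoint, where $r_i:=r(z_i)$. Since $r$ is $\frac1{20}$-Lipschitz, the cubes $Q(z_i,r_i)$ cover $\R^m$. Put $Q_i:=Q(z_i,4r_i)$. Comparing volumes, we find $k=k(m)$ such that each cube $Q(z,\lambda(z))$ meets at most $k$ of the $Q_i$. Hence the $Q_i$ can be divided into $k$ classes of pairwise disjoint cubes.

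We construct mappings $H_1,\dots,H_k$ in turn, and write $f_0:=f$, $f_l:=f_{l-1}\circ H_l$. The mapping $H_l$ will be the identity outside the cubes of class $l$, and will satisfy $|H_l-\id|\le r_i/(2k)$ on each cube $Q_i$ of that class. This implies $|H_l-\id|\le5r/(8k)$ everywhere, and $r\le1.3\,r_i$ on $Q(z_i,6r_i)$. Consequently, for every $i$,
\begin{equation}\label{Moves}
\text{a composition of at most $k$ of the $H_l$ moves points of $Q_i$ by at most $r_i$.}
\end{equation}

Suppose that $H_1,\dots,H_{l-1}$ have been constructed, with bounded complexity on each $Q(z,\lambda(z))$. Let $Q_i$ be of class $l$. By \eqref{Moves}, $f_{l-1}$ has bounded complexity and oscillation at most $10Dr_i$ on $Q_i$. After rescaling, Lemma~\ref{Reparam} gives $h_i\colon Q_i\to Q_i$ of bounded complexity such that $|h_i-\id|\le r_i/(2k)$ and $h_i$, $f_{l-1}\circ h_i$ are $C$-Lipschitz. On $Q_i$ define
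\[
H_l(z):=z+\min\{1,\,4-|z-z_i|/r_i\}\,(h_i(z)-z).
\]
Then $H_l$ is $C$-Lipschitz and has bounded complexity on each $Q(z,\lambda(z))$. Moreover, $f_l$ is $C$-Lipschitz on $Q(z_i,3r_i)$.

Let $H:=H_1\circ\dots\circ H_k$. If $Q_i$ is of class $l$, then $f\circ H=f_l\circ H_{l+1}\circ\dots\circ H_k$ is $C$-Lipschitz on $Q(z_i,2r_i)$, by \eqref{Moves}. The interiors of these cubes cover $\R^m$, so $f\circ H$ is $C$-Lipschitz. The remaining claims also follow from \eqref{Moves}.
\end{proof}

\subsection{Sliding along sheets}
A \emph{sheet} of dimension $k$ in $\R^N$ is a set which, after a permutation of the coordinates, is the graph $\Gamma$ of an $M$-Lipschitz semi-algebraic mapping $\beta\colon\R^k\to\R^{N-k}$. The constant $M\ge1$ is fixed by the following known fact.

\begin{lemma}\label{Sheets}
If $M$ is large enough in terms of $N$ alone, every semi-algebraic set $A\subset\R^N$ is covered by finitely many sheets of dimension at most $\dim A$.
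\end{lemma}

\begin{proof}
We use induction on $k:=\dim A$, so subsets of smaller dimension may be discarded. We may then assume that $A$ is a $C^1$ manifold on which one fixed Pl\"ucker coordinate of the tangent space is largest in absolute value. By cell decomposition, we may further assume that $A$ is the graph of a $C^1$ mapping over an open subset of the corresponding coordinate $k$-space. Its partial derivatives are bounded by $1$, by Cramer's rule. The mapping is therefore $kM_k$-Lipschitz on each piece $B$ given by Lemma~\ref{Facts}(v). Extend each component $\beta_i$ from $B$ by $a\mapsto\inf_{b\in B}(\beta_i(b)+kM_k|a-b|)$.
\end{proof}

Given a sheet $\Gamma$ and a point $p=(a,b)\in\R^k\times\R^{N-k}$, put
\[
a(p):=a,\qquad\nu(p):=b-\beta(a).
\]
The mapping $\nu$ is $2M$-Lipschitz and vanishes on $\Gamma$. The next lemma moves a set within itself, parallel to $\Gamma$. It is a weak semi-algebraic substitute for the flows of Lipschitz stratification theory \cite{Mostowski,Parusinski}.

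\begin{lemma}\label{Slide}
Let $G\subset\R^N$ be closed and semi-algebraic, $\Gamma$ a sheet of dimension $k$, and $\gamma\in(0,1)$. There are a closed semi-algebraic set $E\subset\R^k$ with $\dim E<k$, a constant $c\in(0,1)$, and a continuous semi-algebraic mapping $S$ into $G$, defined for all $(p,w)\in G\times\R^k$ with
\[
w=0\qquad\text{or}\qquad\max\{|\nu(p)|,|w|\}\le c\,\dist(a(p),E),
\]
such that
\[
S(p,0)=p,\qquad a(S(p,w))=a(p)+w,\qquad|\nu(S(p,w))-\nu(p)|\le\gamma|\nu(p)| .
\]
\end{lemma}

\begin{proof}
For $k=0$ take $E=\emptyset$. Let $k\ge1$.

We first claim that for each semi-algebraic function $\xi\colon\R^k\to\R$ there are a nonempty closed semi-algebraic set $E$ with $\dim E<k$ and a constant $c\in(0,1)$ such that
\begin{equation}\label{Slow}
|\xi(a+w)-\xi(a)|\le\tfrac\gamma2|\xi(a)|\quad\text{whenever}\quad|w|\le c\,\dist(a,E).
\end{equation}
Apply Lemma~\ref{Facts}(vi) with each coordinate in turn as the last one. Let $E$ contain the boundaries of all the pieces and the closures of the graphs of all the functions $\theta$. Suppose $\varrho:=\dist(a,E)>0$. For each coordinate, $Q(a,c\varrho)$ lies in a single piece, and there $|t-\theta|\ge(1-c)\varrho$. Passing from $a$ to $a+w$ one coordinate at a time therefore multiplies $\xi$ by $k$ factors, which are as close to $1$ as we wish if $\eps$ and $c$ are small. This proves \eqref{Slow}.

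Partition $\R^{N-k}\setminus\{0\}$ into finitely many semi-algebraic cones on each of which $\nu/|\nu|$ varies by at most $\gamma/2$. Consider the compact sets
\[
G_a:=\{\nu\mid(a,\beta(a)+\nu)\in G,\ |\nu|\le|a|\}.
\]
Lemma~\ref{Facts}(ii) gives triangulations $\Phi_a\colon\mathcal K_a\to G_a$ of bounded complexity such that $|\Phi_a(\cdot)|$ is affine on simplices and each open simplex is mapped into $\{0\}$ or into one of the cones. Label each open simplex accordingly. Up to isomorphism only finitely many labeled complexes occur, and we choose $\Phi_a$ semi-algebraically in $a$.

By Lemma~\ref{Facts}(iv), outside a set of dimension less than $k$ the space $\R^k$ is a finite disjoint union of open semi-algebraic sets $A_i$ on which the labeled complex is constant and $\Phi$ is jointly continuous. Since the complex is compact, $\Phi_a^{-1}$ is jointly continuous there too. Choose $E$ containing $0$ and the complement of $\bigcup A_i$, and choose $c$, so that \eqref{Slow} holds for all the functions $a\mapsto|\Phi_a(v)|$, where $v$ is a vertex. (Extend these functions by zero outside the relevant $A_i$.)

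Let $a=a(p)\notin E$ and $\max\{|\nu(p)|,|w|\}\le c\,\dist(a,E)$. Then $\nu(p)\in G_a$, because $0\in E$, and $a$, $a+w$ lie in the same $A_i$. Define
\[
S(p,w):=(a+w,\,\beta(a+w)+\nu'),\qquad\nu':=\Phi_{a+w}\Phi_a^{-1}(\nu(p)).
\]
By affinity and \eqref{Slow}, $\big||\nu'|-|\nu(p)|\big|\le\frac\gamma2|\nu(p)|$. Also $\nu'$ and $\nu(p)$ both vanish or lie in the same cone. The required estimate follows. In the remaining cases $w=0$, and we put $S(p,0):=p$. Continuity at points with $a(p)\in E$ follows from $|S(p,w)-p|\le M|w|+\gamma|\nu(p)|$, since $|\nu(p)|\le\dist(a(p),E)$ whenever $w\ne0$.
\end{proof}

\section{Continuous regularity and Lipschitz selections}\label{S4}

The following property is the Lipschitz-like property of $F^{-1}$, with the nearby solution chosen continuously.

\begin{definition}
Let $\Omega\subset\R^n\times\R^m$ be open and let $\delta\in(0,\infty]$. A mapping $F\colon\R^n\rightrightarrows\R^m$ is \emph{continuously regular on $\Omega$ with range $\delta$} if there are $\kappa>0$ and a continuous mapping $T$, defined for $(x,y)\in\Omega\cap\gph F$ and $\|z-y\|<\delta$, such that
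\[
T(x,y,z)\in F^{-1}(z),\qquad\|T(x,y,z)-x\|\le\kappa\|z-y\| .
\]
\end{definition}

The mapping $T$ need not be semi-algebraic or uniformly continuous.

\begin{theorem}[Lipschitz selections]\label{Main}
Let $F\colon\R^n\rightrightarrows\R^m$ have closed semi-algebraic graph, and let $F$ be continuously regular with range $\delta$ on an open semi-algebraic set $\Omega$. Then there is $L\ge1$ with the following property. If $p_0=(x_0,y_0)\in\gph F$ and $r>0$ satisfy
\[
\B_{Lr}(p_0)\subset\Omega\qquad\text{and}\qquad Lr<\delta,
\]
then $F^{-1}$ has an $L$-Lipschitz selection on $\B_r(y_0)$ through $p_0$.
\end{theorem}

We prepare the proof. Put $N:=n+m$ and $G:=\gph F$, and write $p=(x(p),y(p))$ for $p\in\R^N$. With $M$ as in Lemma~\ref{Sheets}, let
\[
\gamma:=\frac1{40M^2}.
\]
Rescaling $x$ and changing norms only affects the constants in the theorem. As $\gamma$ depends only on $N$, we may therefore assume that
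\begin{equation}\label{Horizontal}
|T(p,z)-x(p)|\le\gamma|z-y(p)|\quad\text{for }p\in G\cap\Omega,\ |z-y(p)|<\delta .
\end{equation}

Next we make a finite list of sheets. Start with the sheet $\R^N$. Whenever a sheet is on the list, apply Lemma~\ref{Slide} to it, and use Lemma~\ref{Sheets} to add finitely many sheets of smaller dimension covering $\{(a,\beta(a))\mid a\in E\}$. The process terminates. Order the list by nondecreasing dimension as $\Gamma_1,\dots,\Gamma_l=\R^N$. For $p_0\in G$, put
\[
d_j(p):=\dist\big(p,\{p_0\}\cup\Gamma_1\cup\dots\cup\Gamma_j\big),\qquad0\le j\le l .
\]
With $a,\nu,E$ belonging to $\Gamma_j$, we have
\begin{equation}\label{Distances}
d_{j-1}(p)\le|\nu(p)|+M\dist(a(p),E),\qquad|\nu(p)|\le2M\dist(p,\Gamma_j).
\end{equation}

A sheet splits the variables as $x=(x',x'')$ and $y=(y',y'')$, where $a=(x',y')$; any of these tuples may be empty. Correspondingly $\beta=(\beta_1,\beta_2)$ and
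\[
\nu=(\zeta,\eta),\qquad\zeta:=x''-\beta_1(a),\qquad\eta:=y''-\beta_2(a).
\]

\begin{lemma}\label{Correctors}
\begin{enumerate}[\rm(i)]
\item There is a continuous semi-algebraic mapping $P=P(p,z,\eps)$ into $G$, defined for $p\in G\cap\Omega$, $|z-y(p)|<\delta$ and $\eps>0$, such that
\[
|y(P)-z|<\eps,\qquad|x(P)-x(p)|<\gamma|z-y(p)|+\eps .
\]
\item For each sheet $\Gamma$ there is a continuous semi-algebraic mapping $P_\Gamma=P_\Gamma(p,t,\eps)$ into $G$, defined for $p\in G$, $0\le t<\delta$, $Q(p,2t)\subset\Omega$ and $\eps>0$, such that
\begin{align*}
|P_\Gamma-p|&<2t+\eps,&|x(P_\Gamma)-x(p)|&<2\gamma t+\eps,\\
|y'(P_\Gamma)-y'(p)|&<\eps,&|\eta(P_\Gamma)|&<(|\eta(p)|-t)_++\eps .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The domains are locally closed and the conditions are open and semi-algebraic. By Lemma~\ref{Selection}, it suffices to find continuous mappings with these properties. For (i), take $(T(p,z),z)$.

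For (ii), put $\eta_*:=\eta(p)-[\eta(p)]_t$. Starting from $q_0:=p$, define
\[
e_i:=\eta_*-\eta(q_i),\qquad z_i:=\big(y'(p),\,y''(q_i)+e_i\big),\qquad q_{i+1}:=(T(q_i,z_i),z_i).
\]
Then $|e_0|\le t$ and $e_{i+1}=\beta_2(a(q_{i+1}))-\beta_2(a(q_i))$. Since $y'(q_i)$ is constant, \eqref{Horizontal} gives
\[
|q_{i+1}-q_i|\le|e_i|,\quad|x(q_{i+1})-x(q_i)|\le\gamma|e_i|,\quad|e_{i+1}|\le M\gamma|e_i|\le\tfrac12|e_i| .
\]
So the iteration stays in $Q(p,2t)$ and converges locally uniformly in $(p,t)$. The limit lies in $G$, has $\eta=\eta_*$, and satisfies all four inequalities.
\end{proof}

We now construct approximate selections which are Lipschitz up to an error of size $d_j$, for $j=0,1,\dots,l$ in turn. Since $d_l=0$, the error disappears after finitely many steps. A mapping can always be made Lipschitz by Lemma~\ref{Variable}, but it then ceases to be a selection. The point is to repair it at a cost proportional to its distance from the next sheet.

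\begin{proposition}\label{Induction}
For each $j\in\{0,\dots,l\}$ there is $C_j\ge1$ with the following property. Let $p_0=(x_0,y_0)\in G$ and $0<\eps\le r$ satisfy $Q(p_0,C_jr)\subset\Omega$ and $C_jr<\delta$. Put $g(z):=y_0+[z-y_0]_r$. Then there are a continuous mapping $s\colon\R^m\to G$ and a $C_j$-Lipschitz mapping $u\colon\R^m\to\R^N$ such that
\begin{enumerate}[\rm(a)]
\item $y(u)=g$, $\ |y(s)-g|\le\eps$, and $|u-p_0|\le C_j(|g-y_0|+\eps)$;
\item $|s-u|\le\frac12d_j(u)+C_j\eps$;
\item $s$ has complexity at most $C_j$ on each cube $Q\big(z,(d_j(u(z))+\eps)/C_j\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants and complexity bounds are independent of $p_0$, $r$, $\eps$ and the point $z\in\R^m$. We write $A\preceq B$ for $A\le B+C\eps$. Note that $g$ is $1$-Lipschitz, and that $g$ and the $d_j$ have bounded complexity.

For $j=0$, take $u:=(x_0,g)$ and $s:=P(p_0,g,\eps)$. Here $d_0(u)=|g-y_0|$, so Lemma~\ref{Correctors}(i) gives (a)--(c).

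Suppose that $s,u$ satisfy (a)--(c) for $j-1$. Write $d:=d_{j-1}$ and $\Gamma:=\Gamma_j$, and let $E,c,S$ be given by Lemma~\ref{Slide} for $\Gamma$. Put $\rho:=d(u)+\eps$. This function is $C$-Lipschitz, and (a), (b) give
\begin{equation}\label{Rho}
\rho\preceq2d(s),\qquad|s-u|+d(s)\le C\rho,\qquad\rho\le C(|g-y_0|+\eps).
\end{equation}
The estimates below show that all points and displacements used have distance from $p_0$, respectively size, at most $Cr$. Hence $P$ and $P_\Gamma$ are defined where we need them, provided $C_j$ is large enough.

\subsubsection*{Step 1: pushing towards $\{\eta=0\}$ and reparametrizing}
Let $\sigma:=c/(4M)$ and
\[
f:=P_\Gamma\big(s,\ \sigma(d(s)-\eps)_+,\ \eps\big).
\]
By \eqref{Rho}, $|f-u|\le C\rho$. Put $\lambda:=\theta\rho$, where $\theta:=\min\{1/(2C_{j-1}),\,\gamma\sigma/4\}$. Then $\lambda$ is $\frac12$-Lipschitz. On $Q(z,\lambda(z))$, the mapping $f$ has bounded complexity by (c), and oscillation at most $C\lambda(z)$. Let $H$ be given by Lemma~\ref{Variable}; note that $\frac12\rho\le\rho\circ H\le\frac32\rho$. Define the following functions of $z$:
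\[
p:=s\circ H,\qquad t:=\sigma(d(p)-\eps)_+,\qquad q:=f\circ H=P_\Gamma(p,t,\eps).
\]
The mapping $q$ is $C$-Lipschitz. By (a) and \eqref{Rho},
\begin{equation}\label{Drift}
|y(p)-g|\preceq|H-\id|\le2\theta\,\rho\circ H\preceq4\theta\,d(p)\preceq\gamma t .
\end{equation}

\subsubsection*{Step 2: the new Lipschitz mapping}
Define $u^+$ by
\[
y(u^+)=g,\qquad x'(u^+)=x'(q),\qquad\zeta(u^+)=\zeta(q).
\]
It is $C$-Lipschitz because $g$, $q$ and $\beta$ are. Put $w:=a(u^+)-a(q)$. Only the $y'$-part of $w$ can be nonzero, and $|x(u^+)-x(q)|\le M|w|$. Thus \eqref{Drift} and Lemma~\ref{Correctors}(ii) give
\begin{equation}\label{Close}
|w|\preceq\gamma t,\qquad|u^+-p|\preceq3M\gamma t\le t,\qquad|u^+-q|\preceq3t .
\end{equation}
Since $\eta$ is $2M$-Lipschitz and $6M^2\gamma\le1$, we have $|\eta(p)|\preceq|\eta(u^+)|+t$. The last inequality in Lemma~\ref{Correctors}(ii) now yields $|\eta(q)|\preceq|\eta(u^+)|$, and so
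\[
|\nu(q)|\preceq|\nu(u^+)| .
\]
This was the purpose of the push in Step~1. With $\mu:=\min\{t,|\nu(u^+)|\}$, this inequality and \eqref{Close} imply
\begin{equation}\label{Mu}
\min\{t,|\nu(q)|\}\preceq\mu,\qquad|\eta(u^+)-\eta(q)|\preceq\min\{6Mt,\,2|\nu(u^+)|\}\le6M\mu .
\end{equation}

\subsubsection*{Step 3: sliding along the sheet}
Put
\[
\widetilde w:=[w]_{\gamma(t-|\nu(q)|)_+},\qquad\widetilde q:=S(q,\widetilde w).
\]
We check that $\widetilde q$ is defined. If $\widetilde w\ne0$, then $|\nu(q)|<t$ and $|\widetilde w|\le t$. In that case \eqref{Distances} gives
\[
t/\sigma=d(p)-\eps\le d(q)+2t\le3t+M\dist(a(q),E).
\]
As $1/\sigma-3\ge M/c$, we get $t\le c\,\dist(a(q),E)$, as required. So $\widetilde q$ is a continuous mapping into $G$.

By \eqref{Close} and \eqref{Mu},
\[
|a(\widetilde q)-a(u^+)|=|w-\widetilde w|\preceq\gamma t-\gamma(t-|\nu(q)|)_+=\gamma\min\{t,|\nu(q)|\}\preceq\gamma\mu .
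\]
Moreover, $\widetilde q=q$ unless $|\nu(q)|<t$. Hence Lemma~\ref{Slide} gives
\[
|\nu(\widetilde q)-\nu(q)|\le\gamma\min\{t,|\nu(q)|\}\preceq\gamma\mu .
\]
Recall that $x''=\zeta+\beta_1(a)$, $y''=\eta+\beta_2(a)$ and $\zeta(u^+)=\zeta(q)$. The last two displays and \eqref{Mu} therefore yield
\begin{equation}\label{AfterSlide}
|x(\widetilde q)-x(u^+)|\preceq2M\gamma\mu,\qquad|y(\widetilde q)-g|\preceq8M\mu .
\end{equation}

\subsubsection*{Step 4: restoring the right-hand side}
Put $s^+:=P(\widetilde q,g,\eps)$. We verify (a)--(c) for $s^+,u^+$ and the index $j$.

By Lemma~\ref{Correctors}(i) and \eqref{AfterSlide},
\[
|y(s^+)-g|\le\eps,\qquad|s^+-u^+|\preceq10M\gamma\mu .
\]
By \eqref{Close}, $t\le\frac14d(p)\preceq\frac14(d(u^+)+t)$, so $\mu\le t\preceq d(u^+)$. By \eqref{Distances}, also $\mu\le2M\dist(u^+,\Gamma)$. Thus $\mu\preceq2Md_j(u^+)$, and
\[
|s^+-u^+|\preceq20M^2\gamma\,d_j(u^+)=\tfrac12d_j(u^+).
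\]
This is (b). Next, \eqref{Rho} and \eqref{Close} give
\[
|u^+-u|\le|u^+-p|+|s\circ H-u\circ H|+|u\circ H-u|\le C\rho .
\]
Together with \eqref{Rho}, this completes (a). It also shows that $d_j(u^+)+\eps\le C\rho$.

Finally, $H$ is $C$-Lipschitz and $\rho\circ H\ge\frac12\rho$. So for a large constant $C'$, it maps $Q(z,\rho(z)/C')$ into the cube of (c) centered at $H(z)$. Hence $p=s\circ H$ has bounded complexity on $Q(z,\rho(z)/C')$. The point $s^+(z)$ is obtained from $(z,p(z))$ by a mapping of bounded complexity. Since $d_j(u^+)+\eps\le C\rho$, property (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Apply Proposition~\ref{Induction} with $j=l$, for which $d_l=0$. For each $\eps\in(0,r]$ we obtain a $C_l$-Lipschitz mapping $u_\eps\colon Q(y_0,r)\to\R^N$ such that
\[
y(u_\eps(z))=z,\qquad\dist(u_\eps(z),G)\le C_l\eps,\qquad|u_\eps(y_0)-p_0|\le C_l\eps .
\]
By the Arzel\`a--Ascoli theorem, $u_\eps$ converges uniformly along a sequence $\eps\searrow0$ to a $C_l$-Lipschitz mapping $u$. Since $G$ is closed, $x(u)$ is a selection of $F^{-1}$ through $p_0$.
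\end{proof}

\section{Right inverses at infinity}\label{S5}

Let $f\colon\R^n\to\R^m$ be locally Lipschitz, and let $X\subset\R^n$ and $K\subset\R^m$ be nonempty closed convex sets. Consider
\begin{equation}\label{System}
F(x):=\begin{cases}f(x)+K&\text{if }x\in X,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
For $X=\R^n$ and $K=\{0\}$, the sets $F^{-1}(y)$ are the fibers of $f$. For $K=\R^k_+\times\{0\}$ they are the solution sets in $X$ of a system of inequalities and equations.

\begin{theorem}[inverse mapping theorem at infinity]\label{AtInfinity}
In \eqref{System}, let $f$ be of class $C^1$, and let $f,X,K$ be semi-algebraic. For $\overline y\in J(F)$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\ker D^*F(\infty,\overline y)=\{0\}$.
\item There are $R,L>0$ and a neighborhood $V$ of $\overline y$ such that $F^{-1}$ has an $L$-Lipschitz selection on $V$ through every $(x_0,y_0)\in\gph F$ with $\|x_0\|>R$ and $y_0\in V$.
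\end{enumerate}
\end{theorem}

To apply Theorem~\ref{Main}, we need a criterion for continuous regularity. It comes from the standard pseudo-gradient argument, and is close to results in \cite{AIZ,AZ,Rabier}. Semi-algebraicity plays no role in it.

\begin{lemma}\label{Descent}
Let $F$ be given by \eqref{System}, let $\Omega\subset\R^n\times\R^m$ be open, and let $\mu>0$, $\delta_0\in(0,\infty]$. Suppose that at every $(x,y)\in\gph F$ with $\dist((x,y),\Omega)<\delta_0$ we have
\begin{equation}\label{Rate}
\|A^Tv+u\|\ge\mu\|v\|\quad\text{for all }A\in\partial f(x),\ u\in N_X(x),\ -v\in N_K(y-f(x)).
\end{equation}
Then $F$ is continuously regular on $\Omega$ with range $\delta:=\delta_0/(2+2/\mu)$.
\end{lemma}

\begin{proof}
For $(x,z)\in X\times\R^m$, let $\pi(x,z)$ be the point of $F(x)$ nearest to $z$, and put $\varphi(x,z):=\|\pi(x,z)-z\|$. The set
\[
W:=\{(x,z)\in X\times\R^m\mid\varphi(x,z)>0,\ \dist((x,\pi(x,z)),\Omega)<\delta_0\}
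\]
is relatively open. The unit vector $v:=(\pi-z)/\varphi$ is continuous on $W$ and satisfies $-v\in N_K(\pi-f(x))$.

Fix $(x,z)\in W$. By \eqref{Rate} and separation, there is a unit vector $e$ with $\langle A^Tv+u,e\rangle\le-\mu$ for all $A\in\partial f(x)$ and $u\in N_X(x)$. Thus $\langle v,Ae\rangle\le-\mu$, and $e$ lies in the tangent cone to $X$ at $x$, which is the closure of $\R_+(X-x)$. Hence there are $\widehat x\in X$ and $\alpha>0$ such that $\xi:=\alpha(\widehat x-x)$ satisfies
\begin{equation}\label{Field}
\|\xi\|<1,\qquad\langle v,A\xi\rangle<-\mu/2\quad\text{for all }A\in\partial f(x).
\end{equation}
By upper semicontinuity, these inequalities persist near $(x,z)$ with the same $\widehat x$ and $\alpha$. A locally Lipschitz partition of unity gives a locally Lipschitz field $\xi(x,z)$ on $W$ which is tangent to $X$ and satisfies \eqref{Field}.

The equation $\dot x=\xi(x,z)$ has unique forward solutions in $X$, depending continuously on the initial point and on $z$. Along a solution, at almost every time, $\dot\varphi=\langle v,A\dot x\rangle$ for some $A\in\partial f(x)$. So $\dot\varphi\le-\mu/2$, and from any point $x$ the remaining lifetime and length are at most $2\varphi(x,z)/\mu$.

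Let $(x_1,y_1)\in\Omega\cap\gph F$ and $\|z-y_1\|<\delta$. If $\varphi(x_1,z)=0$, put $T(x_1,y_1,z):=x_1$. Otherwise $(x_1,z)\in W$, and we follow the solution starting at $x_1$. Along it,
\[
\|x-x_1\|\le2\|z-y_1\|/\mu,\qquad\|\pi(x,z)-y_1\|\le2\|z-y_1\| .
\]
By the choice of $\delta$, it can leave $W$ only by converging to a point with $\varphi=0$. Let $T(x_1,y_1,z)$ be this point. Continuous dependence and the bound on the remaining length show that $T$ is continuous. We can take $\kappa=2/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{AtInfinity}]
(ii) $\Rightarrow$ (i). This follows from Theorem~\ref{Criterion}.

(i) $\Rightarrow$ (ii). The graph of $F$ is the image of $X\times K$ under the $C^1$ diffeomorphism $(x,k)\mapsto(x,f(x)+k)$. Its regular normals at $(x,y)$ are therefore the vectors
\[
(\nabla f(x)^Tv+u,\,-v),\qquad u\in N_X(x),\quad-v\in N_K(y-f(x)).
\]
There are $\mu,R,\delta_0>0$ such that \eqref{Rate} holds for $\|x\|>R$ and $\|y-\overline y\|<2\delta_0$; otherwise a limit of unit vectors $v$ would lie in $\ker D^*F(\infty,\overline y)$. By Lemma~\ref{Descent}, $F$ is continuously regular, with some range $\delta$, on
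\[
\Omega:=\{(x,y)\mid\|x\|>R+\delta_0,\ \|y-\overline y\|<\delta_0\}.
\]
Take $L$ from Theorem~\ref{Main}, choose $r>0$ with $Lr<\min\{\delta,\delta_0/2\}$, and put $V:=\B_{r/2}(\overline y)$. If $(x_0,y_0)\in\gph F$ has $\|x_0\|>R+2\delta_0$ and $y_0\in V$, then $\B_{Lr}(x_0,y_0)\subset\Omega$ and $V\subset\B_r(y_0)$. Theorem~\ref{Main} gives the required selection.
\end{proof}

The same two results also apply at finite points of nonsmooth mappings, and on the whole space.

\begin{theorem}\label{Clarke}
Let $f\colon\R^n\to\R^m$ be locally Lipschitz and semi-algebraic.
\begin{enumerate}[\rm(i)]
\item If every $A\in\partial f(x_0)$ is surjective, then $f$ has a Lipschitz right inverse through $(x_0,f(x_0))$ on a neighborhood of $f(x_0)$.
\item If there is $\mu>0$ with $\|A^Tv\|\ge\mu\|v\|$ for all $x\in\R^n$, $A\in\partial f(x)$ and $v\in\R^m$, then there is $L$ such that $f$ has an $L$-Lipschitz right inverse on $\R^m$ through every point of its graph.
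\end{enumerate}
\end{theorem}

\begin{proof}
Take $X=\R^n$ and $K=\{0\}$. In case (i), compactness and upper semicontinuity give \eqref{Rate} near $x_0$. Apply Lemma~\ref{Descent} and Theorem~\ref{Main} with a small open ball $\Omega$ around $(x_0,f(x_0))$. In case (ii) they apply with $\Omega=\R^n\times\R^m$ and $\delta=\infty$, and give $L$-Lipschitz right inverses on balls of every radius $r$. Let $r\to\infty$ and use the Arzel\`a--Ascoli theorem.
\end{proof}

Because Theorem~\ref{Main} is uniform at infinity, it is also uniform in parameters.

\begin{theorem}\label{Degree}
For all $n,m,d$ there is $L$ with the following property. Let $f\colon\R^n\to\R^m$ be a polynomial mapping of degree at most $d$, and let $\mu,r>0$ satisfy
\[
\|\nabla f(x)^Tv\|\ge\mu\|v\|\quad\text{for all }x\in\B_r(x_0),\ v\in\R^m .
\]
Then $f$ has an $(L/\mu)$-Lipschitz right inverse on $\B_{\mu r/L}(f(x_0))$ through $(x_0,f(x_0))$.
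\end{theorem}

\begin{proof}
By translation and scaling, we may assume $x_0=0$, $f(0)=0$ and $\mu=r=1$. The admissible $f$ then form a semi-algebraic subset of the space of coefficients. It is a finite union of $C^1$ cells, so it suffices to treat the image of one $C^1$ semi-algebraic mapping $\Psi$ defined on the open unit ball of some $\R^k$. Semi-algebraic functions of one variable have polynomial growth, so $\|\nabla\Psi(b)\|\le C(1-\|b\|)^{-q}$ for some integer $q\ge1$.

Choose an increasing $C^1$ semi-algebraic bijection $\psi\colon[0,\infty)\to[0,1)$ which is linear near $0$ and satisfies $\psi(\varrho)=1-\varrho^{-1/q}$ for large $\varrho$. The mapping $b(t):=\psi(\|t\|)\,t/\|t\|$, with $b(0):=0$, sends $\R^k$ onto the open unit ball. For large $t$ we have $\|\nabla b(t)\|\le1/\|t\|$ and $(1-\|b(t)\|)^{-q}=\|t\|$. Hence the coefficients of $f_t:=\Psi(b(t))$ have bounded derivatives on $\R^k$.

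It follows that the $C^1$ semi-algebraic mapping $(x,t)\mapsto(f_t(x),t)$ has uniformly surjective derivative on $\B_1(0)\times\R^k$. Apply Lemma~\ref{Descent} and Theorem~\ref{Main} to it, with $\Omega$ defined by $\|x\|<\frac12$ and with $\delta_0=\frac12$. We obtain right inverses through the points $((0,t),(0,t))$, with radius and Lipschitz constant independent of $t$. Restricting them to a fixed value of $t$ gives the required right inverses of $f_t$.
\end{proof}

We close with two examples which show the role of the hypotheses.

\begin{example}\label{ExWinding}
We use the well-known winding mapping; see \cite{BJLPS}. Define $f\colon\mathbb C\times\R\to\mathbb C$ by $f(w,t):=w^2/|w|$ for $w\ne0$ and $f(0,t):=0$, where $|w|$ is the modulus. It is Lipschitz and semi-algebraic. Its fibers
\[
f^{-1}(re^{i\theta})=\{\pm re^{i\theta/2}\}\times\R
\]
vary in a Lipschitz way in the Hausdorff distance. By Theorem~\ref{Criterion}, $\ker D^*f(\infty,0)=\{0\}$. However, $f$ has no continuous right inverse near $0$, because it doubles winding numbers. Thus Theorem~\ref{AtInfinity} fails for merely Lipschitz $f$, and metric regularity does not suffice in Theorem~\ref{Main}.
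\end{example}

\begin{example}\label{ExAnalytic}
Theorems~\ref{Main} and~\ref{AtInfinity} fail for real analytic mappings. The example uses the familiar curvature obstruction to sections of a circle bundle. Let $h\colon\mathbb C^2\to\mathbb C\times\R=\R^3$ be the Hopf mapping, $h(w):=(2w_1\overline w_2,\ w_1\overline w_1-w_2\overline w_2)$. It satisfies $\|h(w)\|=\|w\|^2$ and $\|\nabla h(w)^Tv\|=2\|w\|\|v\|$. For $z\in\R^2$, put
\[
\varphi(z):=(\sin z_1,\ \sin z_2,\ 1+\cos z_1+\cos z_2).
\]
Then $\|\varphi\|^2=1+2(1+\cos z_1)(1+\cos z_2)\in[1,9]$. The mapping $\varphi/\|\varphi\|$ from the torus to $S^2$ has degree $\pm1$, since $(0,0,-1)$ has the single, regular, preimage $(\pi,\pi)$. Define
\[
f\colon\R\times\R^2\times\mathbb C^2\to\R^6,\qquad f(t,z,w):=\big(\cos\pi t,\ z,\ t^2h(w)-\varphi(tz)\big).
\]
The fiber $f^{-1}(0)$ contains points with any $t\in\frac12+\mathbb N$, so $0\in J(f)$.

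Where $\|f\|\le\frac12$, we have $|t|\ge\frac13$, $|\sin\pi t|\ge\frac12$, $\|z\|\le\frac12$ and $\frac12\le t^2\|w\|^2\le\frac72$. Solve $\nabla f\cdot(\dot t,\dot z,\dot w)=e$ there for a unit vector $e$. The first two components give bounded $\dot t$ and $\dot z$. The third becomes $t^2\nabla h(w)\dot w=O(|t|)$, which has a bounded solution because $2t^2\|w\|\ge|t|$. So $\nabla f$ is uniformly surjective on this set. Consequently $\ker D^*f(\infty,0)=\{0\}$, and $f$ is continuously regular on $\R^7\times\{\|y\|<\frac14\}$ by Lemma~\ref{Descent}.

Suppose that an $L$-Lipschitz right inverse is defined on $\{0\}\times[0,r]^2\times\{0\}$ and passes through a point of $f^{-1}(0)$ with $t\in\frac12+\mathbb N$. By continuity it has the form $z\mapsto(t,z,w(z))$ with constant $t$, and $t^2h(w(z))=\varphi(tz)$. Since $\|w\|\ge1/t$, the mapping $W:=w/\|w\|$ into $S^3$ is $Lt$-Lipschitz, and $h(W(z))=\varphi(tz)/\|\varphi(tz)\|$.

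As $H^2(S^3;\R)=0$, the pull-back by $h$ of the area form of $S^2$ equals $d\alpha$ for a smooth form $\alpha$ on $S^3$. Let $k:=\lfloor rt/(2\pi)\rfloor$ and $\Sigma:=[0,2\pi k/t]^2$. This square consists of $k^2$ period cells of $z\mapsto\varphi(tz)$. By Stokes' theorem,
\[
4\pi k^2=\Big|\int_\Sigma W^*d\alpha\Big|=\Big|\int_{\partial\Sigma}W^*\alpha\Big|\le4rLt\max\|\alpha\| .
\]
For fixed $r$, the constant $L$ must therefore grow at least linearly as $t\to\infty$.
\end{example}

\end{document}
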